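# Critical delay growth for the μ-stability and finite-time control of octonion-valued neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Liu proved global $\mu$-stability and finite-time stabilization of octonion-valued neural networks (OVNNs) with unbounded delays under a diagonal dominance condition. This paper determines when dominance, measured by the moduli of the weights, can be relaxed for delays with $\tau(t)=O(t^\theta)$ and $\dot\tau(t)=O(t^{\theta-1})$, $0<\theta<1$. The networks considered are strongly connected, have only delayed connections, and have componentwise slope-restricted activations. The answer depends on a number $k\in\{0,1,\dots,\infty\}$, read from the derived series of the group generated by the weights around the cycles. If $\theta<k/(k+1)$, the condition can be relaxed by a fixed factor. Otherwise, any strict violation of it allows an unbounded solution with linear activations. For quaternion networks the critical exponents are exactly $0,\frac12,\frac23,\frac34,1$, and octonion networks also produce $\frac45$. The possible relaxation tends to zero as $\theta\to1$, uniformly over these networks. Corresponding bounds are given for the decay rate and the control gain.

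**Key words:** octonion-valued neural networks, unbounded time delay, $\mu$-stability, lower bound, solvable group

## 1. Introduction

Neural networks with complex, quaternion and octonion states are used to process multidimensional signals, and their stability under transmission delays has been studied widely. OVNNs were introduced by Popa [2]. For unbounded delays, Chen and Wang [3] proposed $\mu$-stability, which was carried over to quaternion-valued neural networks (QVNNs) in [4] and to OVNNs by Wang and Liu [1]. The last paper also designs a delay-free finite-time controller.

The criteria of [1] are of diagonal dominance type: every weight is replaced by absolute values. Recent general results also rest on absolute-value estimates, see [5] for bounded delays and [6] for unbounded ones. In [6], optimality is shown by a scalar example, which does not decide whether the condition is needed for a given network.

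For real weights, converse results for a given network are classical. They are due to Chazan and Miranker [7] for asynchronous iterations and to Hofbauer and So [8] for constant delays. For matrix coefficients, stability under all constant delays is characterized in [9]. Varying a delay can destabilize a system that is stable for each frozen value [10]. These results do not say whether the criteria of [1] can be improved for regular unbounded delays, such as $t^\theta$, whose derivatives tend to zero.

The present paper answers this question for the networks specified in Section 2.

(1) The critical growth exponent is found for every such network.

It equals $k/(k+1)$, where $k$ measures the noncommutativity of the weights. Below it, a criterion strictly weaker than dominance is proved. At and above it, dominance is optimal. Real and complex weights always have $k=0$, so they show no transition.

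(2) The decay rate and the control gain are bounded.

If $\theta$ is at least $1/2$ and at least the critical exponent, the constructed solutions rule out every faster $\mu$-rate and every linear control gain that strictly violates dominance.

Section 2 gives the model and definitions. Section 3 states the results, Section 4 works out examples, and Section 5 concludes. The proofs are in the appendices.

**Notation 1.** $\mathbb H$ and $\mathbb O\cong\mathbb R^8$ are the quaternions and octonions. The symbols $|\cdot|$ and $|\cdot|_1$ denote the Euclidean and $\ell^1$ norms. The imaginary unit of the complexification $\mathbb C^8$ is $\mathrm i$.

**Notation 2.** For a group $G$, put $G^{(0)}=G$ and $G^{(j+1)}=[G^{(j)},G^{(j)}]$.

## 2. Problem model and preliminaries

Let $e_0=1,e_1,\dots,e_7$ be the octonion units, and let $L_b$ be the real matrix of $w\mapsto bw$. The following facts can be found in [11].

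- (O1) $L_b/|b|\in SO(8)$ for $b\ne0$, and every element of $SO(8)$ is a product of such matrices.
- (O2) $L_{e_1},\dots,L_{e_7}$ anticommute in pairs.
- (O3) If $b,x,y$ lie in a quaternion subalgebra and $\iota$ is a unit orthogonal to it, then $b(x+y\iota)=bx+(yb)\iota$.

Consider the OVNN of [1] without undelayed connections:

$$\dot w_p(t)=-d_pw_p(t)+\sum_{q=1}^n b_{pq}\,g_q\big(w_q(t-\tau_{pq}(t))\big)+I_p,\qquad p=1,\dots,n. \tag{1}$$

Here $d_p>0$ and $b_{pq},I_p\in\mathbb O$. Initial functions are bounded and continuous.

**Assumption 1.** $g_q(w)=\sum_\ell g_q^\ell(w^\ell)e_\ell$, where $g_q^\ell\in C^1$ and $0\le (g_q^\ell)'\le\delta_q$ for given $\delta_q>0$.

**Assumption 2.** The directed graph with an edge $pq$ from $p$ to $q$ whenever $b_{pq}\neq0$ is strongly connected and has at least one edge.

**Assumption 3.** The delays belong to the class $\mathcal D(\theta,\omega)$, where $0<\theta<1$ and $\omega>0$. This means that they are nonnegative and $C^1$, with

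$$\limsup_{t\to\infty}t^{-\theta}\tau_{pq}(t)\le\omega,\qquad \dot\tau_{pq}(t)=O(t^{\theta-1}).$$

For each edge put

$$m_{pq}=\frac{|b_{pq}|\delta_q}{d_p},\qquad O_{pq}=\frac{L_{b_{pq}}}{|b_{pq}|},$$

and set $m_{pq}=0$ for other pairs. Let $\rho$ be the spectral radius of $(m_{pq})$, with positive right and left eigenvectors $\xi$ and $\zeta$. The admissible choice $g_q(w)=\delta_qw$, $I_p=0$ gives the linear network

$$w_p+\dot w_p/d_p=\sum_q m_{pq}O_{pq}\,w_q(t-\tau_{pq}(t)). \tag{2}$$

**Definition 1.** For $\beta\ge0$ let

$$N(t)=\frac{t^{1-\theta}}{(1-\theta)\omega},\qquad \mu(t)=(1+\beta)^{N(t)}.$$

Network (1) is *globally $\mu$-stable* if it has an equilibrium $z^*$ such that $\mu(t)|w(t)-z^*|\to0$ for every solution. For $\beta=0$ this is called *global convergence*.

Since $\mu(t)/\mu(t-\omega t^\theta)\to1+\beta$, this $\beta$ is the parameter of [1]. That paper asks only that $\mu|w-z^*|$ be bounded. The counterexamples below violate this weaker property too.

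**Remark 1.** Every row and column of the entrywise absolute value of $L_b$ sums to $|b|_1$. Hence, for (1), the condition of [1, Theorem 2] is equivalent to $(1+\beta)\rho_1<1$, where $\rho_1$ is the spectral radius of $(|b_{pq}|_1\delta_q/d_p)$. One has $\rho\le\rho_1\le\sqrt8\,\rho$. Replacing $\rho_1$ by $\rho$ is routine, so *dominance* will mean $(1+\beta)\rho<1$.

**Definition 2.** Multiply all $b_{pq}$ by a common positive factor, so that $\rho$ varies. The *margin* $\rho^*(\theta)$ is the supremum of those $R$ for which $\rho<R$ implies global convergence for all admissible activations, all inputs, all $\omega$, and all delays in $\mathcal D(\theta,\omega)$.

Thus $\rho^*(\theta)$ is the factor by which dominance can be relaxed.

A *walk* may traverse edges in either direction, unless it is called directed. For a walk $\gamma$, let $O_\gamma$ be the product of its edge matrices from left to right, using $O_{pq}^{-1}$ for a reversed edge.

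**Definition 3.** The *holonomy group* is $G=\{O_\gamma:\gamma\text{ is a closed walk at neuron }1\}$. Its *depth* is

$$k=\min\{j\ge0:\ G^{(j+1)}\text{ fixes a nonzero vector}\},$$

with $\min\emptyset=\infty$. Put $\theta_c=k/(k+1)$, and $\theta_c=1$ if $k=\infty$.

The same definitions apply to any finite strongly connected graph with a base vertex, positive edge weights and orthogonal edge matrices.

**Lemma 1.** If $k=0$, there are unit vectors $v_p\in\mathbb C^8$ and numbers $|z_{pq}|=1$ with $z_{pq}O_{pq}v_q=v_p$ on every edge.

*Proof.* The group $G$ acts by commuting unitary maps on the complexified fixed space of $G^{(1)}$. So it has a common unit eigenvector $v_1$. Choose walks $\gamma_p$ from $p$ to $1$, with $\gamma_1$ empty, and set $v_p=O_{\gamma_p}v_1$. The claim follows from $O_{\gamma_p}^{-1}O_{pq}O_{\gamma_q}\in G$. ∎

## 3. Main results

Assumptions 1–3 are in force throughout.

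### 3.1. μ-stability below the critical exponent

**Theorem 1.** There is $c\in[0,1)$, with $c>0$ whenever $\theta<\theta_c$, such that

$$(1-c)(1+\beta)\rho<1 \tag{3}$$

implies that (1) has a unique equilibrium and is globally $\mu$-stable. The constant $c$ depends only on $\theta$ and $(d_p,b_{pq},\delta_q)$, and is unchanged by a common positive scaling of the weights.

See Appendix A for the proof. As in [12], it treats $t\mapsto t-\tau_{pq}(t)$ as a transformation of time. Each round of commutators of these maps reduces their displacement by a factor $t^{\theta-1}$. After $k$ rounds the displacement is $O(t^{\theta-k(1-\theta)})$, and this exponent is negative exactly when $\theta<\theta_c$.

### 3.2. Lower bounds at and above the critical exponent

**Theorem 2.** Suppose $\theta\ge\max\{\frac12,\theta_c\}$ and $(1+\beta)\rho>1$. Let $\omega>0$ be arbitrary if $\theta>\frac12$, and sufficiently large if $\theta=\frac12$. Then there are smooth delays in $\mathcal D(\theta,\omega)$ and a solution of (2) for which $\mu(t)|w(t)|$ is unbounded.

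If $k=0$ and $\rho>1$, then (2) has an unbounded solution for some constant delays.

Appendix B contains the proof. Theorems 1 and 2 together give the main conclusion.

**Corollary 1.** For $0<\theta<1$,

$$\rho^*(\theta)>1\ \text{ if }\theta<\theta_c,\qquad \rho^*(\theta)=1\ \text{ if }\theta\ge\theta_c .$$

**Corollary 2.** Suppose every $b_{pq}$ is a real multiple of one of $e_0,\dots,e_7$. Then $\rho_1=\rho$. The threshold in [1, Theorem 2] is optimal for $\theta\ge\frac12$. For $\theta<\frac12$, one has $\rho^*(\theta)>1$ exactly when $G$ is nonabelian.

Indeed, (O2) gives $G^{(1)}\subset\{\pm I\}$.

**Corollary 3.** For QVNNs, Corollary 1 holds with the following values.

| Closure of $G$ in the unit quaternions | $k$ | $\theta_c$ |
|---|---|---|
| abelian | 0 | 0 |
| nonabelian binary dihedral, or the normalizer of a circle | 1 | 1/2 |
| binary tetrahedral $2T$ | 2 | 2/3 |
| binary octahedral $2O$ | 3 | 3/4 |
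| binary icosahedral $2I$, or the whole group | $\infty$ | 1 |

The proofs of Theorems 1 and 2 use only the orthogonality of the $O_{pq}$, so they apply in $\mathbb R^4$. The table is the classical list of closed subgroups of the unit quaternions. No element other than $1$ fixes a nonzero vector, so $k+1$ is the derived length of a nontrivial $G$. The groups in the second row are metabelian, and those in the last row are perfect. The derived series of $2O$ is $2O\supset2T\supset Q_8\supset\{\pm1\}\supset1$.

When $k=\infty$, some relaxation is possible for every $\theta<1$. The next result limits it.

**Theorem 3.** There are absolute constants $C>0$ and $\theta_0<1$ with the following property. If $\theta\ge\theta_0$ and

$$(1+\beta)\rho>1+C(1-\theta)^{1/29},$$

then for every $\omega>0$ there are smooth delays in $\mathcal D(\theta,\omega)$ and a solution of (2) with $\mu|w|$ unbounded. In particular, $\rho^*(\theta)\to1$ as $\theta\to1$, uniformly in the size and the weights of the network.

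This is proved in Appendix C. It shows that every network (2) with $\rho>1$ is destabilized by delays whose derivatives tend to zero at a power rate.

### 3.3. Finite-time control for OVNN

Fix a target $\hat z$ and put $x=w-\hat z$. Let $\hat I_p$ be the right side of (1) at the constant state $\hat z$. Add the controller of [1], with one linear gain $\kappa_p\ge0$ per neuron:

$$U_p^\ell=-\operatorname{sign}(x_p^\ell)\big(\kappa_p|x_p^\ell|+\hat\kappa_p^\ell\big). \tag{4}$$

Solutions are understood in the sense of Filippov. Let $\rho_\kappa$ and $c_\kappa$ be $\rho$ and $c$ computed with $d_p+\kappa_p$ in place of $d_p$. The exponent $\theta_c$ is unchanged.

**Theorem 4.**

(i) If $\hat\kappa_p^\ell>|\hat I_p^\ell|$ for all $p,\ell$ and $(1-c_\kappa)\rho_\kappa<1$, then $\hat z$ is Lyapunov stable and every solution equals $\hat z$ after a finite time.

(ii) Let $\theta\ge\max\{\frac12,\theta_c\}$, $\rho_\kappa>1$ and $g_q(w)=\delta_qw$. For every choice of $\hat\kappa_p^\ell\ge0$, the closed loop has an unbounded solution for some $\omega$ and some delays in $\mathcal D(\theta,\omega)$.

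Appendix D gives the proof.

## 4. Numerical examples

All values in this section come from exact calculation.

### 4.1. Equal moduli with different critical exponents

Take $n=2$, $d_p=\delta_p=1$ and

$$(b_{pq})=\frac\rho2\begin{pmatrix}u&1\\1&v\end{pmatrix},$$

where $u,v$ are unit quaternions. By (O3), $G$ acts on each of $\mathbb H$ and $\mathbb He_4$ through a copy of $\langle u,v\rangle$ that is free on nonzero vectors. So the table of Corollary 3 applies to this OVNN. Write $v_0=\frac12(1+e_1+e_2+e_3)$ and $\varphi=\frac{1+\sqrt5}2$.

| $u$ | $v$ | $\langle u,v\rangle$ | $\theta_c$ |
|---|---|---|---|
| $1$ | $v_0$ | cyclic | 0 |
| $e_1$ | $e_2$ | $Q_8$ | 1/2 |
| $e_1$ | $v_0$ | $2T$ | 2/3 |
| $(1+e_1)/\sqrt2$ | $v_0$ | $2O$ | 3/4 |
| $(\varphi+\varphi^{-1}e_1+e_2)/2$ | $v_0$ | $2I$ | 1 |

No test based on the moduli $|b_{pq}|$ distinguishes these five networks.

Octonions allow a further exponent. By (O1), directed cycles through neuron 1 can realize any finite subgroup of $SO(8)$ as $G$. Take the group generated by $2O\times2O$ acting on $\mathbb H^2$ and the exchange of the two factors. Its first derived subgroup is $\{(g,h):gh\in2T\}$. Since $[2O,2T]=2T$, the next ones are $2T\times2T$, $Q_8\times Q_8$, $\{\pm1\}^2$ and $1$. Hence $k=4$ and $\theta_c=\frac45$.

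### 4.2. The size of the jump

Index $n=8^m$ neurons by $\mathbb F_8^m$, and label the eight units by the elements of $\mathbb F_8$. Let $d_p=\delta_p=1$ and $b_{pq}=\rho\,e_{p\cdot q}/n$. Corollary 2 and Appendix E give

$$\rho^*(\theta)\ge\Big(\frac14+\frac7{\sqrt n}\Big)^{-1/2}\ \text{ for }\theta<\tfrac12,\qquad \rho^*(\theta)=1\ \text{ for }\theta\ge\tfrac12. \tag{5}$$

For large $n$, the weights may be almost twice as large as [1] allows when $\theta<\frac12$. At $\theta=\frac12$ all of this improvement is lost.

## 5. Conclusion

For strongly connected OVNNs with delayed connections and componentwise slope-restricted activations, dominance can be relaxed exactly when the delay exponent is below $k/(k+1)$. The critical exponent depends on the directions of the weights and not on their moduli. The exact value of $\rho^*(\theta)$ below $\theta_c$ is not determined here. Neither is the boundary case $(1+\beta)\rho=1$ for $\theta\ge\theta_c$, nor the effect of undelayed connections or of activations that mix components.

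## Appendix A: Proof of Theorem 1

**Time changes.** Only large $t$ will matter. So we may alter $\phi_{pq}(t)=t-\tau_{pq}(t)$ on a left half-line to make it an increasing diffeomorphism of $\mathbb R$.

For $a\le\theta$, let $\mathcal G_a$ be the group of increasing diffeomorphisms with $\phi(t)=t+O(t^a)$ and $\phi'(t)=1+O(t^{\theta-1})$ as $t\to+\infty$. If $\phi=\mathrm{id}+f$ and $\psi=\mathrm{id}+h$ belong to $\mathcal G_a$, then

$$\phi(\psi(t))-\psi(\phi(t))=[f(t+h(t))-f(t)]-[h(t+f(t))-h(t)]=O(t^{a+\theta-1}).$$

Hence $[\mathcal G_a,\mathcal G_a]\subset\mathcal G_{a+\theta-1}$, and so $\mathcal G_\theta^{(j)}\subset\mathcal G_{\theta-j(1-\theta)}$.

In this appendix $\|\cdot\|$ is the $L^2(\mathbb R)$ norm. Functions $u\in H^1$ are supported in $[T_0,\infty)$, and $o(1)$ refers to $T_0\to\infty$, uniformly in $u$. For each fixed $\phi\in\mathcal G_\theta$ we have $\|u\circ\phi\|=(1+o(1))\|u\|$. Moreover,

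$$\|u\circ\phi-u\|\le o(1)\|\dot u\|\qquad\text{if }\phi\in\mathcal G_\theta^{(j)}\text{ and }\theta<\tfrac j{j+1}. \tag{A1}$$

This follows from Young's inequality, since $|u(\phi(t))-u(t)|\le\int_{t-\varepsilon}^{t+\varepsilon}|\dot u|$ with $\varepsilon=o(1)$.

**An energy inequality.** Put

$$P_{pq}=\frac{m_{pq}\xi_q}{\rho\xi_p},\qquad\pi_p=\zeta_p\xi_p,\qquad\pi_{pq}=\pi_pP_{pq}.$$

Then $\sum_q\pi_{pq}=\pi_p$ and $\sum_p\pi_{pq}=\pi_q$. For $u=(u_p)$ write

$$\|u\|_\pi^2=\sum_p\pi_p\|u_p\|^2,\qquad\Delta_{pq}=\|u_p-O_{pq}u_q\circ\phi_{pq}\|.$$

Suppose $\theta<\theta_c$, and let $j$ be the least positive integer with $\theta<j/(j+1)$. Then $j\le k$, so $G^{(j)}$ fixes no nonzero vector. Therefore there are finitely many closed walks $\gamma$ in the $j$-th derived subgroup of the fundamental group at neuron 1 such that

$$|x|^2\le C\sum_\gamma|x-O_\gamma x|^2\qquad(x\in\mathbb R^8).$$

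Composing the time changes along such a walk gives $\phi_\gamma\in\mathcal G_\theta^{(j)}$. For large $T_0$, telescoping along the walk gives

$$\|u_1-O_\gamma u_1\circ\phi_\gamma\|\le2\,\mathrm{length}(\gamma)\max\Delta_{pq}.$$

With (A1), this bounds $\|u_1\|$. Telescoping along walks to neuron 1 then bounds the other $\|u_p\|$. Thus

$$\|u\|_\pi^2\le C_0\sum_{pq}\pi_{pq}\Delta_{pq}^2+o(1)\|\dot u\|_\pi^2,$$

where $C_0\ge1$ depends only on $j$, $O_{pq}$ and $P_{pq}$. Put $c=1/(4C_0)$. If $\theta\ge\theta_c$, put $c=0$.

Let $v_{pq}$ be measurable functions satisfying the pointwise sector condition $|v_{pq}|^2\le\langle v_{pq},u_q\rangle$. Equivalently, $|v_{pq}|^2+|u_q-v_{pq}|^2\le|u_q|^2$. Then

$$\begin{aligned}2\langle u_p,O_{pq}v_{pq}\circ\phi_{pq}\rangle&=\|u_p\|^2+\|v_{pq}\circ\phi_{pq}\|^2-\|u_p-O_{pq}v_{pq}\circ\phi_{pq}\|^2\\&\le\|u_p\|^2+\|u_q\circ\phi_{pq}\|^2-\tfrac12\Delta_{pq}^2 .\end{aligned}$$

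Summing gives, in both cases,

$$\sum_{pq}\pi_{pq}\langle u_p,O_{pq}v_{pq}\circ\phi_{pq}\rangle\le(1-c+o(1))\|u\|_\pi^2+o(1)\|\dot u\|_\pi^2. \tag{A2}$$

**The equilibrium.** Apply (A2) with zero delays to constant vectors multiplied by a far translate of a fixed bump function. This gives the same inequality for vectors, without the $o(1)$ terms. Increments of $g_q/\delta_q$ satisfy the sector condition. Since $(1-c)\rho<1$, the continuous map

$$u\mapsto\Big(u_p-\rho\sum_qP_{pq}O_{pq}\frac{g_q(\xi_qu_q)}{\delta_q\xi_q}\Big)_p$$

is strongly monotone for the $\pi$-weighted inner product, and hence bijective. So (1) has exactly one equilibrium. Translate it to $0$, so that $g_q(0)=0$ and $I_p=0$.

**Convergence.** Choose $R>(1+\beta)\rho$ with $(1-c)R<1$. For large $t$ we have $\rho\mu(t)\le R\mu(\phi_{pq}(t))$. Also $\dot\mu/\mu\to0$.

Let $\chi$ increase smoothly from $0$ to $1$ on $[T_0,T_0+1]$. For large $T$, set $u_p=\chi\mu w_p/\xi_p$ on $(-\infty,T]$ and $u_p(t)=u_p(T)\mathrm e^{-d_p(t-T)}$ afterwards. Define

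$$v_{pq}(\phi_{pq}(t))=\mathbf 1_{t\le T}\,\frac{\rho\mu(t)}{R\,\delta_q\xi_q}\,\big(\chi\, g_q(w_q)\big)(\phi_{pq}(t)).$$

These functions satisfy the sector condition, and

$$u_p+\frac{\dot u_p}{d_p}=R\sum_qP_{pq}O_{pq}v_{pq}\circ\phi_{pq}+\mathbf 1_{t\le T}\frac{\dot\mu}{d_p\mu}u_p+f_p. \tag{A3}$$

The term $f$ comes from the cutoff. It is bounded, compactly supported and independent of $T$.

Equation (A3) gives $\|\dot u\|_\pi\le C(\|u\|_\pi+\|f\|_\pi)$, with $C$ independent of $T_0$ and $T$. Pair (A3) with $\pi_pu_p$, sum over $p$, and use $\langle u_p,\dot u_p\rangle=0$ and (A2):

$$\|u\|_\pi^2\le\big((1-c)R+o(1)\big)\|u\|_\pi^2+\|f\|_\pi\|u\|_\pi+o(1)\|f\|_\pi^2 .$$

For a fixed large $T_0$, this bounds $u$ in $H^1$ uniformly in $T$. Hence $\mu w\in H^1(T_0+1,\infty)$, and $\mu w\to0$. ∎

## Appendix B: Proof of Theorem 2

The proof has two phases. The first builds a finite routing pattern along which almost all of the growth rate $\rho$ survives without cancellation. The second realizes this pattern with slowly varying delays.

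A *shear* of $\mathbb Z^h$ is a map of the form

$$(\sigma y)_i=y_i+a_i(y_1,\dots,y_{i-1}).$$

The constant $a_1$ is its *leading shift*. Shears form a group.

A *schedule with $h$ levels and rate $r>0$* consists of the following data, periodic in $j\in\mathbb Z$.

- Nonzero finitely supported maps $F_j$ from $\{1,\dots,n\}\times\mathbb Z^h$ to complex row vectors of length 8.
- For each edge, a random pair $(\sigma_{j,pq},z_{j,pq})$ with finitely many values. Here $z_{j,pq}$ maps $\mathbb Z^h$ into the closed unit disc. The map $\sigma_{j,pq}$ is a shear whose leading shift $a_{pq}$ is nonrandom and independent of $j$.

These must satisfy, for all $j,q,y$,

$$\sum_pm_{pq}\,\mathbb E\big[z_{j,pq}(y)\,F_{j+1}(p,\sigma_{j,pq}^{-1}y)\big]O_{pq}=rF_j(q,y). \tag{B1}$$

### Phase I: a schedule of almost full rate

This phase combines the method of types [13] with the idea of representing solvable groups in iterated wreath products [14].

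**Lemma 2.** If $h\ge\max\{k,1\}$ and $0<r_0<\rho$, there is a schedule with $h$ levels and rate greater than $r_0$.

*Proof.* **Step 1: a subgroup of smaller depth.** Let $K$ be the closure of $G$, a compact Lie group. Let $Z$ be its centre, and put $H=Z\,\overline{G^{(1)}}$.

The Lie algebra of $K$ is spanned by the $\mathrm{Ad}$-fixed vectors together with the vectors $\mathrm{Ad}_gX-X$. The former are tangent to $Z$, and the latter are tangent to curves of commutators. Thus $H$ is open in $K$, and $K/H$ is finite and abelian.

For $j\ge1$ we have $H^{(j)}\subset\overline{G^{(j+1)}}$. So every subgroup of $H$ has depth at most $\max\{k-1,0\}$.

**Step 2: unfolding the graph.** The *type* of a directed walk is its vector of edge counts. Its *weight* is the product of its edge weights.

The total weight of the directed closed walks of length $l$ at the base vertex has upper exponential growth rate $\rho$. These walks have only polynomially many types. Hence, for some type $\mathbf t$ of length $|\mathbf t|\ge1$, the closed walks of this type have total weight greater than $r_0^{|\mathbf t|}$. By concatenation, this stays true after multiplying $\mathbf t$ by $|K/H|$, and we do so.

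For any closed walk $\gamma$, the image of $O_\gamma$ in the abelian group $K/H$ depends only on the signed edge counts of $\gamma$. So $O_\gamma\in H$ whenever these counts lie in $\mathbb Z\mathbf t$.

Form a new graph as follows. Its vertices are the types of initial segments of the chosen walks, with $\mathbf t$ identified with the base vertex $\mathbf 0$. Join two types when they occur consecutively in one of the walks. This new edge lies over the old edge by which the types differ, and inherits its weight and matrix.

A type determines the endpoint of its walk, so the new graph projects to the old one. Each new vertex has at most one outgoing edge over each old edge. The new graph is strongly connected, and its spectral radius exceeds $r_0$ because all the chosen walks lift. Its closed walks project to walks with signed counts in $\mathbb Z\mathbf t$. Hence its holonomy group lies in $H$.

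Choose an integer vector $a$, indexed by the old edges, such that $a\cdot\mathbf t=0$ and $a\cdot\mathbf s\ne a\cdot\mathbf s'$ for distinct new vertices of equal length. This is possible because $\mathbf s-\mathbf s'$ is nonzero with coordinate sum zero, and so is not parallel to $\mathbf t$. Give the vertex $\mathbf s$ the coordinate $a\cdot\mathbf s$.

**Step 3: iteration.** Starting from the network graph $\Gamma_0$, unfold $h$ times. This gives graphs $\Gamma_1,\dots,\Gamma_h$ and types $\mathbf t_1,\dots,\mathbf t_h$, where $|\mathbf t_i|$ divides $|\mathbf t_{i+1}|$. The graph $\Gamma_h$ has depth $0$ and spectral radius $r>r_0$.

A vertex $\alpha$ of $\Gamma_h$ has a neuron $p(\alpha)$ and a *phase*, which is its length modulo $|\mathbf t_h|$. It also has coordinates $y_i(\alpha)$, from its projections to the $\Gamma_i$. The phase and $y_i$ determine the projection to $\Gamma_i$.

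Along an edge over $pq$, the phase increases by one, and $y_1$ changes by an amount that depends only on $pq$. The change in $y_{i+1}$ depends only on the projected edge of $\Gamma_i$, hence only on $pq$, the phase and $y_i$. So the edges over $pq$ from phase $-j-1$ to phase $-j$ act on coordinates as the restriction of a shear $\sigma_{j,pq}$. Its leading shift can be taken independent of $j$.

Apply Lemma 1 to $\Gamma_h$. On an edge $\alpha\alpha'$ over $pq$ it gives $z_{\alpha\alpha'}v_\alpha^*O_{pq}=v_{\alpha'}^*$. Let $\tilde\zeta$ be a positive left Perron vector of $\Gamma_h$, and set

$$F_j(p(\alpha),y(\alpha))=\tilde\zeta_\alpha v_\alpha^*\quad\text{for }\alpha\text{ of phase }-j.$$

For an edge $\alpha\alpha'$ over $pq$ ending in phase $-j$, set $z_{j,pq}(y(\alpha'))=z_{\alpha\alpha'}$. Set all other values of $F_j$ and $z_{j,pq}$ to zero. Then (B1) is the eigenvector equation for $\tilde\zeta$. ∎

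### Phase II: from a schedule to a solution

**Lemma 3.** Let $\varepsilon>0$. Suppose there is a schedule with $h\ge1$ levels and rate $r\ge\rho\mathrm e^{-\varepsilon}$, and let $\theta\ge h/(h+1)$. Let $\omega$ be arbitrary if $\theta>\frac12$, and sufficiently large if $\theta=\frac12$. Then, for some smooth delays in $\mathcal D(\theta,\omega)$, network (2) has a solution with

$$\limsup_{t\to\infty}|w(t)|^{1/N(t)}\ge\rho\,\mathrm e^{-15\varepsilon}.$$

If $\rho\mathrm e^{-14\varepsilon}>1$, this remains true when a bounded feedback term is added to (2).

*Proof.* **Step 1: constants.** Let $Y\subset\mathbb Z^h$ be a finite set carrying all the $F_j$. We may assume that every $z_{j,pq}$ vanishes off $Y$. Let $D\ge1$ bound the absolute values of the coordinates of all points of $Y$ and of their images under the shears of the schedule. Choose, in this order:

- $\eta\in(0,1)$ with $(\rho\mathrm e^{-14\varepsilon})^{1/\eta}\ge\rho\mathrm e^{-15\varepsilon}$;
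- $M\ge8D$ with $\eta(1+2D/M)\le1$;
- $\nu>0$ with $|1+\mathrm i\nu/d_p|\le\mathrm e^\varepsilon$ for all $p$.

Put $\lambda=r\mathrm e^{-\varepsilon}\ge\rho\mathrm e^{-2\varepsilon}$ and $d=\min d_p$. Take $A\ge\pi/\nu$ so large that $\gamma=4\varepsilon/A<d$ and

$$\frac{d\,\mathrm e^{\gamma\pi/\nu}}{d-\gamma}\le\mathrm e^\varepsilon,\qquad \vartheta:=(1+\rho)^2\mathrm e^{12\varepsilon-dA}\le\tfrac12\min\{1,\lambda\}. \tag{B2}$$

Define $T(s)$ by $N(T(s))=\eta s$. Then

$$T'(s)=\eta\omega T(s)^\theta=C_\omega s^{\theta/(1-\theta)},\qquad \frac{\theta}{1-\theta}\ge h,$$

where $C_\omega\to\infty$ as $\omega\to\infty$. If $\theta=\frac12$, require $C_\omega\ge9AM$.

Below, $j\ge j_0$ with $j_0$ large. Implied constants do not depend on $j$, $j_0$, the initial function, or the outcomes of the random pairs.

**Step 2: the delays.** Call $[T(j-\frac12),T(j+\frac12)]$ *epoch $j$*. Put

$$t_j(y)=T(j+y_1/M)+8A\sum_{i=2}^hy_i\,j^{\,h+1-i}.$$

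For $y\in Y$, *slot $(j,y)$* is the interval $|t-t_j(y)|\le3Aj$. These slots lie inside epoch $j$ and are separated by gaps of length at least $Aj$.

To define the delays in epoch $j+1$, choose an outcome $(\sigma,z)$ of $(\sigma_{j,pq},z_{j,pq})$ for each edge, and one sign $\pm$ common to all edges. Every point of the closed unit disc is the midpoint of two points of the unit circle. So for each edge and each $y\in Y$ there are $s^\pm\in[-\pi/\nu,\pi/\nu]$ with

$$\tfrac12\big(\mathrm e^{\mathrm i\nu s^+}-\mathrm e^{\mathrm i\nu s^-}\big)=\mathrm e^{-\varepsilon}(1+\mathrm i\nu/d_p)\,z(\sigma y). \tag{B3}$$

Take $s^+=s^-=0$ when the right side vanishes.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ off $[-2,2]$. Write $\chi_j(s)=\chi(s/(Aj))$. At the point $t=t_{j+1}(y)+s$ of slot $(j+1,y)$, prescribe

$$t-\tau_{pq}(t)=t_j(\sigma y)+s+s^\pm\chi_j(s).$$

Near both ends of the slot, the delay equals the constant $\tau(y)=t_{j+1}(y)-t_j(\sigma y)$. At each epoch endpoint $T(s)$, prescribe the value $(1-a_{pq}/M)T'(s)$. Fill the gaps by affine rescalings of one smooth monotone step function that is constant near its ends.

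We check that $\dot\tau_{pq}=O(1/j)$. This is clear within the slots. There are two kinds of gaps.

- Suppose the labels $y,y'$ of neighbouring slots first differ in coordinate $i\ge2$. Then $\sigma y$ and $\sigma y'$ agree before coordinate $i$ and differ by $y_i-y_i'$ in that coordinate. Hence $\tau(y)-\tau(y')=O(j^{h-i})$, while the gap has length of order $j^{h+1-i}$.
- Every other gap has length of order $T'(j)$. All prescribed values equal $(1-a_{pq}/M)T'(j)+O(T'(j)/j)$, because $T''(j)$ and $j^{h-1}$ are both $O(T'(j)/j)$.

Since $j$ is of order $t^{1-\theta}$ and $|a_{pq}|\le2D$, every sequence of choices gives delays in $\mathcal D(\theta,\omega)$. These delays exceed half the length of the current epoch, and $t-\tau_{pq}(t)$ is increasing.

**Step 3: an invariant functional.** For Borel functions $x(p,y,s)$ with $y\in Y$ and $s\in\mathbb R$, use the norm

$$\|x\|=\sup_{p,y,s}\mathrm e^{\gamma|s|}\,|x(p,y,s)|/\xi_p .$$

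Extend $x$ by zero off $Y$. With $K_p(s)=d_p\mathrm e^{-d_ps}\mathbf 1_{s>0}$ and convolution in $s$, define

$$(\mathcal A_jx)(p,y,\cdot)=K_p*\sum_qm_{pq}O_{pq}\,\mathbb E\,\frac{x(q,\sigma y,s+s^+\chi_j(s))-x(q,\sigma y,s+s^-\chi_j(s))}2 .$$

The fraction vanishes for $|s|\ge2Aj$, and it depends only on the values of $x$ on $[-3Aj,3Aj]$. By (B2), $\|\mathcal A_j\|\le\rho\mathrm e^\varepsilon\le\lambda\mathrm e^{3\varepsilon}$. Put

$$\Phi_j(x)=\sum_{p,y}F_j(p,y)\int_{\mathbb R}x(p,y,s)\,\mathrm e^{-\mathrm i\nu s}\,ds .$$

The Fourier transform of $K_p$ at $\nu$ is $(1+\mathrm i\nu/d_p)^{-1}$. If $\chi_j$ were replaced by $1$, then (B1) and (B3) would give $\Phi_{j+1}\mathcal A_j=\lambda\Phi_j$ exactly. This replacement changes the fraction only where $|s|\ge Aj$. Therefore

$$\|\Phi_{j+1}\mathcal A_j-\lambda\Phi_j\|\le C\mathrm e^{-4\varepsilon j}.$$

Consecutive terms of the sequence $\lambda^{-i}\Phi_i\mathcal A_{i-1}\cdots\mathcal A_j$, $i\ge j$, thus differ in norm by at most $C\lambda^{-j}\mathrm e^{-4\varepsilon i+3\varepsilon(i-j)}$. So the sequence has a limit $\Psi_j$, and

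$$\Psi_j=\Psi_{j+1}\mathcal A_j,\qquad\|\lambda^j\Psi_j-\Phi_j\|\le C\mathrm e^{-4\varepsilon j},\qquad\|\Psi_j\|\le C\lambda^{-j}. \tag{B4}$$

**Step 4: choosing one trajectory.** For a solution $w$, put

$$x_j(p,y,s)=w_p(t_j(y)+s)\,\mathbf 1_{|s|\le3Aj}.$$

Let $j_0$ be a multiple of the period of the schedule. Choose $p,y,\ell$ with $F_0(p,y)e_\ell\ne0$, and a fixed real bump function $\psi$ whose Fourier transform is nonzero at $\nu$. Up to the end of epoch $j_0$, take the initial function $w_p(t)=W\psi(t-t_{j_0}(y))e_\ell$, where $W\ge1$, with all other neurons zero. By (B4), for large $j_0$,

$$|\Psi_{j_0}(x_{j_0})|\ge c_1W\lambda^{-j_0}, \tag{B5}$$

where $c_1>0$ is independent of $j_0$ and $W$.

Because the delays exceed half an epoch, the running supremum of $\max_p|w_p|/\xi_p$ grows by at most a factor $(1+\rho)^2$ per epoch. So $|w|\le CW(1+\rho)^{2j}$ through epoch $j$.

Suppose the delays and the solution are fixed through epoch $j$. Each choice in Step 2 gives a continuation, and hence a function $x_{j+1}^\pm$. Up to the end of the last slot of epoch $j+1$, all delayed arguments lie in the fixed past. On that interval, the forcing terms for the two signs differ only on the parts $|s|\le2Aj$ of the slots. Variation of constants gives

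$$\mathbb E\,\tfrac12(x_{j+1}^+-x_{j+1}^-)=\mathcal A_jx_j+\mathcal E_j .$$

The error $\mathcal E_j$ consists of exponential tails arriving from earlier slots, and of the tail cut off at the end of each slot. Each of these tails has decayed for a time at least $Aj$. Since $\gamma<d$,

$$\|\mathcal E_j\|\le CW(1+\rho)^{2j}\mathrm e^{(12\varepsilon-dA)j}=CW\vartheta^j .$$

By (B4) and the triangle inequality, at least one of the finitely many continuations satisfies

$$|\Psi_{j+1}(x_{j+1})|\ge|\Psi_j(x_j)|-CW(\vartheta/\lambda)^j .$$

Select it, and continue inductively. This defines the delays as fixed functions of time.

By (B2), the total loss is at most $CW2^{-j_0}\lambda^{-j_0}$. For large $j_0$ this is less than a quarter of the bound in (B5). So $|\Psi_j(x_j)|$ stays bounded away from zero. On the other hand,

$$|\Psi_j(x_j)|\le C\lambda^{-j}\mathrm e^{12\varepsilon j}\sup|x_j|.$$

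Hence $\sup|x_j|\ge c_2(\rho\mathrm e^{-14\varepsilon})^j$ for some $c_2>0$ independent of $j$. In epoch $j$ we have $N(t)=\eta j+O(1)$, which gives the claimed growth. Translating the initial time to $0$ changes neither the delay class nor the upper limit.

A bounded feedback term preserves the bound on $|w|$. It adds at most $C\mathrm e^{12\varepsilon j}$ to $\|\mathcal E_j\|$, with $C$ independent of $W$. If $\rho\mathrm e^{-14\varepsilon}>1$, the extra losses $C\lambda^{-j}\mathrm e^{12\varepsilon j}$ are summable, and a large $W$ absorbs them. ∎

### Completion of the proof

Choose $\varepsilon$ with $(1+\beta)\rho\mathrm e^{-15\varepsilon}>1$. Lemmas 2 and 3, with $h=\max\{k,1\}$, give the first assertion.

The second assertion uses the usual phase alignment for constant delays, compare [8, 9]. Take $v_p$ and $z_{pq}$ from Lemma 1, with $\arg z_{pq}\in[0,2\pi)$. For $s=a+\mathrm i\nu$ with $a\ge0$ and $\nu>0$, define positive delays by

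$$\nu\tau_{pq}=4\pi-\arg z_{pq}-\arg(1+s/d_p).$$

Then $w_p=\operatorname{Re}(x_pv_p\mathrm e^{st})$ solves (2) whenever $x$ is a fixed vector of the nonnegative matrix $\big(m_{pq}\mathrm e^{-a\tau_{pq}}/|1+s/d_p|\big)$. For small $\nu$, the spectral radius of this matrix exceeds $1$ at $a=0$. It tends to $0$ as $a\to\infty$, so it equals $1$ for some $a>0$. The Perron vector then gives an unbounded solution. ∎

## Appendix C: Proof of Theorem 3

We build a schedule in which each additional level removes a fixed fraction of the remaining loss. This idea is borrowed from the nesting arguments of Kakutani equivalence theory [15].

Let $\mathcal B$ be the operator norm unit ball of real $8\times8$ matrices, which is the convex hull of $O(8)$. Fix $0<\varepsilon<\frac14$. Let $S_i$, $i\in\mathbb Z/Q\mathbb Z$, be an $\varepsilon$-net in $O(8)$. Since $\dim O(8)=28$, we can take $Q\le C\varepsilon^{-28}$. Comparing support functions shows that the convex hull of the $S_i$ contains $(1-\varepsilon)\mathcal B$.

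For a nonzero finitely supported $F:\mathbb Z^h\to\mathbb R^8$, let $\mathcal C(F)$ be the set of matrices $X$ such that

$$XF(y)=\mathbb E[z(y)F(\sigma y)]\quad\text{for all }y,$$

for some finitely valued random pair consisting of a shear $\sigma$ and a function $z:\mathbb Z^h\to[-1,1]$. This set is convex and contains $0$ and $I$.

Suppose $\mathcal C(F)\supset\lambda\mathcal B$. The convex set $Q^{-1}\sum_iS_i\,\mathcal C(F)$ contains $Q^{-1}(S_i+(Q-1)\lambda\mathcal B)$ for each $i$. So it contains $\lambda'\mathcal B$, where

$$\lambda'=\frac{1-\varepsilon+(Q-1)\lambda}{Q}.$$

For an integer $D>Q^2$, put

$$\psi(x)=\max\{D^2-x^2,0\},\qquad\lambda_0=1-Q^2/D,\qquad\tilde F(x,y)=\psi(x)S_xF(y)\quad(x\in\mathbb Z).$$

We claim that $\mathcal C(\tilde F)\supset\lambda_0\lambda'\mathcal B$.

Choose $i$ uniformly from $\{0,\dots,Q-1\}$. Given $i$, choose $J\in\{i,i-Q\}$ with conditional mean zero. If $\psi(x)>0$, then $\psi(x)\ge D$, and so

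$$\psi_i(x):=\mathbb E[\psi(x+J)\mid i]\ge\psi(x)-Q^2\ge\lambda_0\psi(x).$$

Given $X\in\lambda'\mathcal B$ and such an $x$, write $XS_x=Q^{-1}\sum_iS_{x+i}X_{x,i}$ with $X_{x,i}\in\mathcal C(F)$. Given $i$, draw a pair $(\sigma_x,z_x)$ representing $X_{x,i}$, independently of $J$. Set

$$\sigma(x,y)=(x+J,\sigma_xy),\qquad z(x,y)=\frac{\lambda_0\psi(x)}{\psi_i(x)}z_x(y).$$

Where $\psi(x)=0$, take $\sigma_x=\mathrm{id}$ and $z=0$. Then $|z|\le1$, and

$$\mathbb E[z(x,y)\tilde F(\sigma(x,y))]=\frac{\lambda_0\psi(x)}Q\sum_iS_{x+i}X_{x,i}F(y)=\lambda_0X\tilde F(x,y).$$

This proves the claim.

Start with $h=0$, a single nonzero vector $F$, and $\lambda=0$. Apply the claim $h=\lceil Q\ln(1/\varepsilon)\rceil$ times. As $D\to\infty$, the resulting radius tends to

$$(1-\varepsilon)\big(1-(1-1/Q)^h\big)>1-2\varepsilon .$$

So there is an $F$ on $\mathbb Z^h$ with $\mathcal C(F)\supset(1-2\varepsilon)\mathcal B$.

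Add a leading coordinate on which all shifts are zero. Put $F_j(p,(0,y))=\zeta_pF(y)^{\mathsf T}$, and set $F_j=0$ elsewhere. Let $(\sigma_{j,pq}^{-1},z_{j,pq})$ represent $(1-2\varepsilon)O_{pq}$. Then (B1) holds with $r=(1-2\varepsilon)\rho$.

This schedule has $h+1\le C\varepsilon^{-29}$ levels, whatever the network. By Lemma 3, $\mu|w|$ can be made unbounded whenever

$$1-\theta\le\frac1{h+2}\qquad\text{and}\qquad(1+\beta)\rho>(1-2\varepsilon)^{-15}.$$

For $\theta$ close to $1$, take $\varepsilon$ to be a suitable absolute multiple of $(1-\theta)^{1/29}$. ∎

## Appendix D: Proof of Theorem 4

In the variable $x$, the closed loop is a network (1) with decay rates $d_p+\kappa_p$ and activations vanishing at $0$. Its input is $-\varsigma_p(t)$, where

$$\varsigma_p^\ell\in\hat\kappa_p^\ell\operatorname{Sign}(x_p^\ell)-\hat I_p^\ell,\qquad \operatorname{Sign}(0)=[-1,1].$$

This input is bounded, so (ii) follows from Lemmas 2 and 3.

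For (i), put $V_p(x_p)=\sum_\ell(\hat\kappa_p^\ell|x_p^\ell|-\hat I_p^\ell x_p^\ell)\ge0$. Almost everywhere,

$$\langle\varsigma_p,x_p\rangle=V_p(x_p),\qquad\langle\varsigma_p,\dot x_p\rangle=\frac d{dt}V_p(x_p).$$

Repeat the convergence argument of Appendix A with $\beta=0$. The part of the input on $[T_0,T_0+1]$ is absorbed in $f$. The rest adds a negative multiple of $\mathbf 1_{[T_0+1,T]}\varsigma_p$ to the right side of (A3).

Paired with $\dot u_p$, this term contributes at most a constant times $V_p(x_p(T_0+1))$. So $\|\dot u\|_\pi\le C\|u\|_\pi+C'$, with $C$ independent of $T_0$ and $T$, and $C'$ independent of $T$. Paired with $u_p$, the term is nonpositive. The $H^1$ bound follows as before, and $x\to0$.

Let $a=\frac12\min(\hat\kappa_p^\ell-|\hat I_p^\ell|)$. Eventually every delayed sum has norm below $a$. From then on, each nonzero $|x_p^\ell|$ decreases at rate at least $a$, so $x$ vanishes after a finite time. For small initial functions the same estimate applies from time $0$, which gives Lyapunov stability. ∎

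## Appendix E: Proof of the first bound in (5)

**A matrix estimate.** Write $L_\ell=L_{e_\ell}$. For $|z_{pq}|=1$, let $\mathcal T(z)$ be the block matrix $n^{-1}(z_{pq}L_{p\cdot q})$.

Take unit vectors $x,y\in(\mathbb C^8)^n$, and write their blocks as $|x_p|\hat x_p$ and $|y_q|\hat y_q$ with unit $\hat x_p,\hat y_q$. The Cauchy–Schwarz inequality gives

$$|x^*\mathcal T(z)y|^2\le\frac1n\sum_\ell\sum_{p,q}\mathbf 1_{p\cdot q=\ell}\,|x_p||y_q|\,|\hat x_p^*L_\ell\hat y_q|^2 .$$

Expand the indicator as $\frac18\sum_\chi\chi(\ell)\chi(p\cdot q)$, over the additive characters of $\mathbb F_8$.

The real-linear map $b\mapsto\hat x_p^*L_b\hat y_q$ is a contraction of rank at most two. So $\sum_\ell|\hat x_p^*L_\ell\hat y_q|^2\le2$, and the trivial character contributes at most $n/4$ to the sum.

Each of the other 56 pairs $(\chi,\ell)$ contributes at most $\sqrt n/8$. Indeed, $(\chi(p\cdot q))$ is a Hadamard matrix, so $(\chi(p\cdot q)L_\ell\otimes L_\ell)$ has norm $\sqrt n$. It is evaluated on the unit vectors with blocks $|x_p|\hat x_p\otimes\overline{\hat x_p}$ and $|y_q|\hat y_q\otimes\overline{\hat y_q}$. Hence

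$$\|\mathcal T(z)\|^2\le\frac14+\frac7{\sqrt n}.$$

**Passing to varying delays.** Let $\theta<\frac12$, and let $s>0$ satisfy $s^2>\frac14+7/\sqrt n$ and $\rho s<1$. Dritschel's theorem [16] states that a matrix trigonometric polynomial that is strictly positive on a torus is a finite sum of Hermitian squares of matrix polynomials. Thus

$$s^2I-\mathcal T(z)^*\mathcal T(z)=\sum_iQ_i(z)^*Q_i(z).$$

Substitute the operators $U_{pq}v=v\circ\phi_{pq}$ for the $z_{pq}$, using any fixed order within each monomial. For $v\in H^1$ supported in $[T_0,\infty)$, expand

$$s^2\|v\|^2-\|\mathcal T(U)v\|^2-\sum_i\|Q_i(U)v\|^2 .$$

Replacing adjoints by inverses costs $o(1)\|v\|^2$. By (A1) with $j=1$, reordering the factors of a word costs $o(1)\|v\|\|\dot v\|$. After these changes all terms cancel, by the polynomial identity. Therefore

$$\|\mathcal T(U)v\|\le(s+o(1))\|v\|_{H^1}.$$

Since $\rho\|\mathcal T(1)\|<1$, the contraction principle gives an equilibrium, which we translate to $0$. Define $u$ as in Appendix A, with $\beta=0$ and $\xi_p=1$. Then

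$$u+\dot u=\rho\,\mathbf 1_{t\le T}\,\mathcal T(U)g(u)+f,$$

with $f\in L^2$ independent of $T$. We have $\|u+\dot u\|=\|u\|_{H^1}$ and $\|g(u)\|_{H^1}\le\|u\|_{H^1}$. It follows that

$$\|u\|_{H^1}\le(\rho s+o(1))\|u\|_{H^1}+\|f\|.$$

For a fixed large $T_0$ this bounds $u$ uniformly in $T$, so $w\to0$. ∎

## References

[1] J. Wang, X. Liu, Global μ-stability and finite-time control of octonion-valued neural networks with unbounded delays, arXiv:2003.11330.

[2] C.-A. Popa, Octonion-valued neural networks, in: Proc. ICANN 2016, Springer, 2016.

[3] T. Chen, L. Wang, Global μ-stability of delayed neural networks with unbounded time-varying delays, IEEE Trans. Neural Netw. 18 (2007).

[4] Y. Liu, D. Zhang, J. Lu, J. Cao, Global μ-stability criteria for quaternion-valued neural networks with unbounded time-varying delays, Inf. Sci. 360 (2016).

[5] Q. Leishman, B. Webb, Delay-independent stability of nonlinear delay differential equations via isospectral reduction, arXiv:2508.16469.

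[6] M. Li, D. Li, A retarded Gronwall-Bellman-type inequality with unbounded time-varying delay and its applications in stability analysis, arXiv:2612.31977.

[7] D. Chazan, W. Miranker, Chaotic relaxation, Linear Algebra Appl. 2 (1969).

[8] J. Hofbauer, J. W.-H. So, Diagonal dominance and harmless off-diagonal delays, Proc. Amer. Math. Soc. 128 (2000).

[9] S. Yanchuk, M. Wolfrum, T. Pereira, D. Turaev, Absolute stability and absolute hyperbolicity in systems with discrete time-delays, J. Differential Equations 318 (2022).

[10] J. Louisell, Delay differential systems with time-varying delay: new directions for stability theory, Kybernetika 37 (2001).

[11] J. H. Conway, D. A. Smith, On Quaternions and Octonions, A K Peters, 2003.

[12] D. Müller, A. Otto, G. Radons, From dynamical systems with time-varying delay to circle maps and Koopmanism, arXiv:1701.05136.

[13] I. Csiszár, The method of types, IEEE Trans. Inform. Theory 44 (1998).

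[14] M. Krasner, L. Kaloujnine, Produit complet des groupes de permutations et problème d'extension de groupes III, Acta Sci. Math. (Szeged) 14 (1951).

[15] D. S. Ornstein, D. J. Rudolph, B. Weiss, Equivalence of measure preserving transformations, Mem. Amer. Math. Soc. 262 (1982).

[16] M. A. Dritschel, On factorization of trigonometric polynomials, Integral Equations Operator Theory 49 (2004).
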